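# In Euclidean Space, Mutual Nearest Neighbors Has a Distribution-Free Population Limit Exactly on Countable Unions of Order-Preserving Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The population similarity of two representations is the large-sample limit of their expected similarity score. For Mutual Nearest Neighbors (MutualNN), this limit was recently shown to exist under a monotonicity condition, and consistency was left open. We determine how far that result extends, for a fixed neighborhood size and distributions without distance ties. Consistency holds in all separable metric spaces. Existence is far more restrictive. Every distribution on a Borel set of Euclidean representation pairs has a population similarity if and only if the set is a countable union of pieces on which the two representations never order neighbors in opposite ways. Hence a real-analytic layer on $\mathbb R^d$, $d\ge2$, compared with its input, has a population similarity for all input distributions only if it is a scaled isometry. For every other injective linear layer, however close to an isometry, some input distribution makes the expected score oscillate forever, with upper limit $1$ and lower limit at most $e^{-cd}$. This exponential order is optimal at bounded condition number. For inputs with a density, the limit exists for piecewise analytic networks, but can fail to exist for an infinitely differentiable map.

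## 1 Introduction

MutualNN is a standard tool for asking whether two networks organize data in the same way (Huh et al., 2024). Its value depends strongly on the sample size. Koepke et al. (2026) report a vision-language score that falls from $0.135$ on about a thousand points to $0.008$ on fifteen million.

Anonymous (2027) proposes to remove this dependence by comparing *population similarities*, the limits of expected scores. That work establishes existence and consistency for the Triplet and Quadruplet Similarity Indices (TSI and QSI) under every distribution. For MutualNN it rules out distribution-free convergence rates. It proves existence when the expected score is eventually non-increasing, a condition it describes as mild while noting that it can fail. It does not decide whether the limit itself can fail to exist, or whether empirical scores approach the limit when there is one.

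We settle both questions, for fixed $k$ and distributions without distance ties.

1. **Consistency:** MutualNN is consistent in separable metric spaces. Without separability it can be inconsistent even under the monotonicity condition (Theorem 1).
2. **An Exact Existence Criterion:** We characterize the Borel sets of Euclidean pairs on which every distribution has a population similarity. On these sets, the limit is given by a formula that involves no distances (Theorem 2). For analytic and ReLU layers with input dimension at least two, the criterion forces a scaled isometry on each piece (Corollary 1).
3. **The Size of the Failure:** An arbitrarily small linear distortion of $\mathbb R^d$ allows oscillation from $1$ down to $e^{-cd}$. A distribution-free lower bound shows that this order is optimal at bounded condition number (Theorem 3). In high dimension, a family of nearly identical representations can take every ranking infinitely often (Corollary 2).
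4. **Inputs with a Density:** For such inputs, piecewise analytic networks always have a population similarity, and $C^\infty$ maps need not (Theorem 4).

## 2 Related Work

**Limits of Similarity Scores.** Population similarity was introduced by Soares et al. (2026) and developed by Anonymous (2027), whose Corollary 1 is the closest earlier result. The slow-convergence examples in the latter work use non-separable metrics, and they do have limits. Counting the edges common to two neighbor graphs goes back to Friedman & Rafsky (1983). Gröger et al. (2026) compute the null baseline of MutualNN.

**Nearest Neighbors and Ordinal Geometry.** Our positive results use classical facts about neighbor distances and in-degrees (Cover & Hart, 1967; Stone, 1977), together with the local Poisson approximation familiar from Penrose & Yukich (2013). Kleindessner & von Luxburg (2014) and Arias-Castro (2017) show that order-preserving maps between Euclidean domains of equal dimension are scaled isometries. We derive order preservation from the mere existence of limits. To allow any finite output dimension, we use isometry groups as in the study of screw lines (von Neumann & Schoenberg, 1941).

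**Borrowed Techniques.** Alternating between scales is a standard way to destroy a local limit (e.g., Genyuk, 1998). Removing all open sets that have a countable cover is standard in descriptive set theory (cf. Solecki, 1994). The partition behind our lower bound is modeled on approximate Voronoi diagrams (Arya & Malamatos, 2002).

## 3 Notation and Background

Let $\mathcal D$ be a distribution of pairs $z=(x,y)$, and let $z_1,\dots,z_N$ be an i.i.d. sample with $N>k$. Except in Theorem 1, the spaces are $\mathbb R^d$ and $\mathbb R^{d'}$ with Euclidean distance. Cosine distance reduces to this case by normalizing the vectors. The letters $c,C$ denote positive universal constants.

**Definition 1** (MutualNN and Its Population Similarity)**.** Let $\mathrm{KNN}_X(i)$ and $\mathrm{KNN}_Y(i)$ index the $k$ nearest neighbors of point $i$ in the two spaces. The *overlap* at the *anchor* $i$ is $|\mathrm{KNN}_X(i)\cap \mathrm{KNN}_Y(i)|/k$, and $\mathrm{MutualNN}_k$ is the average overlap. Write
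$$S_N(\mathcal D)=\mathbb E[\mathrm{MutualNN}_k].$$
The *population similarity* is $S^*=\lim_{N\to\infty}S_N$, with $k$ fixed. The score is *consistent* if it converges in probability to $S^*$ whenever $S^*$ exists.

**Assumption 1** (No Ties)**.** Almost surely, $d_X(x_1,x_2)\ne d_X(x_1,x_3)$ and $d_Y(y_1,y_2)\neq d_Y(y_1,y_3)$.

This is the regularity condition of Anonymous (2027). We call such distributions *tie-free*. Their marginals have no atoms.

**Definition 2** (Order-Preserving Set)**.** A triple $(z,z',z'')$ is *reversed* if
$$|x-x'|<|x-x''|\quad\text{and}\quad |y-y'|>|y-y''|.$$
A set is *order-preserving* if it contains no reversed triple.

A finite set without ties is order-preserving exactly when its TSI is $1$. Since reversal is an open condition, the closure of an order-preserving set is order-preserving. A *scaled isometry* is a map $x\mapsto Ax+b$ with $A^\top A=aI$ and $a\ge0$.

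For $\beta\in[0,\infty)^3$ and independent $P_i\sim\mathrm{Poisson}(\beta_i)$, put
$$G(\beta_0,\beta_1,\beta_2)=\mathbb P(P_0+P_1<k,\ P_0+P_2<k).$$

## 4 MutualNN at the Population Level

We first show that empirical scores follow their expectations. We then determine when those expectations converge, and how far they can swing when they do not.

### 4.1 Consistency Guarantees

**Theorem 1** (Consistency of MutualNN)**.** *Fix $k$.*

*(a) For every tie-free distribution on a product of separable metric spaces, $\operatorname{Var}(\mathrm{MutualNN}_k)\to0$. In particular, the score is consistent.*

*(b) There is a tie-free example with non-separable metrics in which $S_N$ is non-increasing and $\mathrm{MutualNN}_k$ converges in law to $\mathrm{Binomial}(k,1/2)/k$.*

The proof is in Appendix C.1. By part (a), every oscillation of $S_N$ constructed below also appears in the observed scores.

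### 4.2 An Exact Criterion for Existence

**Theorem 2** (Distribution-Free Existence)**.** *Let $Z\subseteq\mathbb R^d\times\mathbb R^{d'}$ be a Borel set.*

*(a) Suppose $Z$ is a countable union of order-preserving sets. Then, for every $k$, every tie-free distribution on $Z$ has the population similarity*
$$S^*=\frac1k\,\mathbb E\int_0^\infty G\Big(w,\ \big(\tfrac1p-1\big)w,\ \big(\tfrac1q-1\big)w\Big)\,dw. \tag{1}$$
*Here $p=p(x,y)$ is the conditional probability of the point $y$ given $x$, and $q$ is that of $x$ given $y$. Both are almost surely positive.*

*(b) Otherwise, some compactly supported tie-free distribution on $Z$ satisfies, for every $k$,*
$$\limsup_{N\to\infty} S_N=1,\qquad \liminf_{N\to\infty} S_N\le1-c.$$

The proof is in Appendix C.2.

**What Does the Limit Measure When It Is Guaranteed to Exist?** Formula (1) records only how well each representation determines the other. For $k=1$ it equals $\mathbb E[(1/p+1/q-1)^{-1}]$. For a one-to-one pairing it equals $1$ for every $k$. So on a one-to-one set $Z$, either all tie-free distributions have population similarity $1$, or some tie-free distribution has none.

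For a map $f$, say that *existence is distribution-free* if every tie-free pair $(x,f(x))$ has a population similarity.

**Corollary 1** (Rigidity)**.** *Let $\Omega\subseteq\mathbb R^d$ be open and connected, with $d\ge2$, and let $f:\Omega\to\mathbb R^{d'}$ be continuous. If existence is distribution-free, every ball in $\Omega$ contains a ball on which $f$ is a scaled isometry. Moreover:*

*(a) For real-analytic $f$, existence is distribution-free if and only if $f$ is a scaled isometry.*

*(b) For $f$ that is affine on each of finitely many polyhedral pieces, such as a ReLU network, existence is distribution-free if and only if $f$ is a scaled isometry on every full-dimensional piece.*

The proof is in Appendix C.3. The condition $d\ge2$ is needed, since $x\mapsto(\cos x,\sin x)$ preserves order on short intervals.

### 4.3 The Size of the Oscillation

One might hope that a map close to an isometry can cause only a small oscillation. In the worst case, the smallest distortion already uses almost the whole range of the score in high dimension.

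**Theorem 3** (Oscillation under Linear Maps)**.** *Let $A:\mathbb R^d\to\mathbb R^{d'}$ be linear and injective, with condition number $L>1$, and let $y=Ax$.*

*(a) Some compactly supported tie-free distribution satisfies, for every $k$,*
$$\limsup_{N\to\infty} S_N=1,\qquad\liminf_{N\to\infty} S_N\le e^{-cd}.$$

*(b) Every tie-free distribution satisfies $S_N\ge(CL)^{-8d}$ for all $N>k\ge1$.*

The proof is in Appendix C.4. Thus the infimum of $\liminf S_N$ over distributions is $e^{-\Theta(d)}$, uniformly in $k$ and in $1<L\le2$.

### 4.4 Inputs with a Density

Restricting the data restores existence for networks used in practice.

**Theorem 4** (Analytic versus Smooth Networks)**.** *Let $(x,y)=(f(\xi),g(\xi))$ be tie-free, where $\xi$ has a Lebesgue density on $\mathbb R^n$.*

*(a) If $f$ and $g$ are real-analytic on an open set of probability one, then $S^*$ exists for every $k$.*

*(b) There is an example with $n=d=d'=1$, a bounded density, $f(\xi)=\xi$ and $g\in C^\infty(\mathbb R)$ in which $\liminf S_N=0$ and $\limsup S_N=1$ for every $k$.*

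The proof is in Appendix C.5. Part (a) covers finite networks built from affine maps, products, ReLU, GELU and softmax. It requires neither injectivity nor monotonicity of $S_N$.

## 5 A Case Study: Rankings That Never Settle

The purpose of population similarity is to rank representations. We compare a reference $x$ with $m$ copies of itself, each having one coordinate slightly rescaled.

**Corollary 2** (Every Ranking Recurs)**.** *Let $d\ge C$, $m\le d/2$ and $\varepsilon>0$. Let $A_i$ multiply coordinate $i$ by $1+\varepsilon$, and let $S_N^{(i)}$ be the expected score of $(x,A_ix)$. There is a distribution of $x$, tie-free for all $m$ pairs, such that for every $k$ and every $s\in[0,1]^m$,*
$$\liminf_{N\to\infty}\ \max_{i\le m}|S_N^{(i)}-s_i|\le e^{-cd}.$$
*Each of the $m!$ rankings is observed with probability tending to one along some sequence of sample sizes.*

The proof is in Appendix C.6. At those sample sizes, repeating the experiment on fresh data confirms the ranking. A larger experiment then confirms a different one.

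## 6 Conclusion

For fixed $k$ and tie-free data, the MutualNN guarantee of Anonymous (2027) can be strengthened to consistency in every separable space. Its existence hypothesis cannot simply be dropped, even for linear maps arbitrarily close to the identity. Outside the sets of Theorem 2(a), a Euclidean population comparison based on MutualNN needs an assumption on the data before its target is defined. An input density is one such assumption for piecewise analytic networks.

## AI Use Statement

This paper and its proofs were produced by an AI model. The proofs have not been checked with a proof assistant.

# Appendix

Appendix A states the limitations. Appendix B develops one tool for proving that limits exist and one for constructing oscillations. Appendix C proves the results of the main text.

## A Limitations

We keep $k$ fixed and exclude ties. The oscillating distributions are worst-case constructions on Cantor sets, and their swings occur at rapidly growing sample sizes. We make no claim that a particular real dataset behaves this way. The constants in the two exponents of Theorem 3 do not match.

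## B Preliminaries

### B.1 Standard Tools

- **Efron–Stein inequality** (Boucheron et al., 2013). If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **Stone's lemma** (Stone, 1977). In a finite subset of $\mathbb R^d$ without ties, a point is among the $k$ nearest neighbors of at most $k\gamma_d$ others, where $\gamma_d$ depends only on $d$.
- **Besicovitch differentiation** (Mattila, 1995). For a finite Borel measure $\mu$ on $\mathbb R^d$ and $h\in L^1(\mu)$, the $\mu$-average of $h$ over a shrinking ball centered at $x$ tends to $h(x)$ for $\mu$-almost every $x$.
- **Parametrization** (Kechris, 1995). Every nonempty Borel subset of Euclidean space is a continuous image of a Polish space.

Put $F=N\cdot\mathrm{MutualNN}_k$. Suppose a sample point appears in $I_X$ neighbor lists in the first space and $I_Y$ in the second. Deleting it leaves all other lists unchanged, so $F$ changes by at most
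$$1+I_X+I_Y. \tag{2}$$

### B.2 Local Limits

For an anchor $z$ and another point $z'$, let
$$B_X=\{z'':|x-x''|<|x-x'|\},\qquad B_Y=\{z'':|y-y''|<|y-y'|\}.$$
Let $u=(u_0,u_1,u_2)$ be the $\mathcal D$-masses of $B_X\cap B_Y$, $B_X\setminus B_Y$ and $B_Y\setminus B_X$. Write $U=u_0+u_1$, $V=u_0+u_2$ and $W=u_0+u_1+u_2$.

For almost every $z$, Assumption 1 makes $U$ and $V$ uniform on $[0,1]$ when $z'\sim\mathcal D$. Let $\nu_{N,z}$ be $N$ times the law of $Nu$, given $z$.

**Lemma 1** (Restriction and Local Limits)**.** *Let $\mathcal D$ be tie-free.*

*(a) If $\mathcal D(E)>0$, then $|S_N(\mathcal D)-S_N(\mathcal D(\cdot\mid E))|\le C_{k,d,d'}\,\mathcal D(E^c)$ for all $N\ge k+2$.*

*(b) If $\nu_{N,z}\to\nu_z$ vaguely on $[0,\infty)^3$ for almost every $z$, then $S^*=\frac1k\mathbb E\int G\,d\nu_z$.*

*Proof.* (a) Replace each sample point outside $E$ by a fresh draw from $\mathcal D(\cdot\mid E)$. Almost surely no intermediate sample has ties. By (2) and Stone's lemma, each replacement changes $F$ by a bounded amount. The expected number of replacements is $N\mathcal D(E^c)$.

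(b) Let $g_N(u)$ be the probability that each of $B_X$ and $B_Y$ contains fewer than $k$ of $N-2$ further points. The expected overlap at $z$ is
$$\frac{N-1}{k}\,\mathbb E_{z'}\,g_N(u). \tag{3}$$
The Poisson limit of the multinomial law gives $g_N(\beta/N)\to G(\beta)$ locally uniformly. Since $\max(U,V)\ge W/2$, the exponential Markov inequality gives $g_N(u)\le e^{k+1}e^{-NW/4}$. Since $W\ge U$, we also have $\nu_{N,z}\{|\beta|_1\le t\}\le t$. These two bounds control the tails uniformly in $N$, so (3) tends to $\frac1k\int G\,d\nu_z$. Overlaps lie in $[0,1]$, so we may integrate over $z$. □

**Reduction to Separated Pieces.** Suppose $\mathcal D$ is carried by countably many disjoint Borel sets. By inner regularity and Lemma 1(a), it suffices to prove existence after conditioning on finitely many compact sets $K_i$, each inside a different one of them.

In this reduced setting, let $\mathcal D_i=\mathcal D|_{K_i}$, $U_i=\mathcal D_i(B_X)$ and $V_i=\mathcal D_i(B_Y)$. For almost every $z\in K_i$, the condition $W\to0$ forces $z'\to z$. Eventually $z'\in K_i$, and $B_X\cap B_Y$ meets no other piece. Together with Besicovitch differentiation, this gives
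$$u_0=\mathcal D_i(B_X\cap B_Y),\qquad \frac{U_i}{U}\to p_i:=\mathcal D(K_i\mid x)>0,\qquad \frac{V_i}{V}\to q_i:=\mathcal D(K_i\mid y)>0. \tag{4}$$

### B.3 Nested Patterns

Let $K$ be a Polish space with finitely many continuous maps into Euclidean spaces, called *views*. A tuple in $K$ is *strict* if, in every view, its points are distinct and none is equidistant from two others. A *comparison* asks which of two points is closer to a third.

**Lemma 2** (Nested Construction)**.** *Suppose strict tuples are dense in every $K^n$, and let $b_1,b_2,\ldots\ge2$ be integers. Start with the single cell $K$. At stage $j$, choose any strict $b_j$-tuple, called a pattern, in the interior of each current cell. One can give each cell $b_j$ children, one per pattern point, and obtain a compactly supported distribution with these properties in every view:*

1. *All cells of the same level have equal mass.*
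2. *A point is closer to every point of its own cell than to any point of another cell of that level.*
3. *Points in three distinct children of a cell have the same comparisons as the corresponding pattern points.*
4. *The distribution is tie-free.*

*Proof.* At stage $j$, perturb all chosen points so that their union is strict and the comparisons within each pattern are unchanged. As children, take closed balls about these points, of radius at most $1/j$ in a complete metric, lying inside their parents. By continuity, small enough balls satisfy property 2 and preserve every comparison among three distinct centers of that level.

Choosing a uniformly random child at every stage defines the distribution. Three independent points almost surely lie in three distinct cells at some level, which gives property 4. □

Write $M_j=b_1\cdots b_{j-1}$ for the number of cells subdivided at stage $j$. We *inspect stage $j$ at intensity $\lambda$* by taking $N=\lfloor\lambda M_j\rfloor$. The number of other points in the anchor's cell is then $\mathrm{Binomial}(N-1,1/M_j)$. For fixed $\lambda$ and $j\to\infty$, the counts in finitely many disjoint groups of children, with fixed proportions, tend to independent Poisson variables.

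Two sample points share a child of the anchor's cell with probability at most $(\lambda+\lambda^2)/b_j$. So if the pattern of that cell is order-preserving, properties 2 and 3 give
$$\mathbb P(\text{overlap}<1)\le\mathbb P(\text{fewer than }k\text{ other points in the cell})+\frac{\lambda+\lambda^2}{b_j}. \tag{5}$$
With $b_j=j^3$ and $\lambda=j$, the right side tends to zero for every $k$.

## C Proofs

### C.1 Consistency of MutualNN

*Proof of Theorem 1(a).* The Efron–Stein inequality and (2) give
$$\operatorname{Var}(\mathrm{MutualNN}_k)\le\frac3N\big(1+\mathbb EI_X^2+\mathbb EI_Y^2\big).$$
By exchangeability,
$$\mathbb EI_X^2=k+(N-1)\,\mathbb E|\mathrm{KNN}_X(1)\cap\mathrm{KNN}_X(2)|.$$
In a separable space, $x_1$ and $x_2$ almost surely belong to the support, so their $k$th neighbor distances tend to zero. They are also almost surely distinct. Their neighbor sets are therefore eventually disjoint, and bounded convergence gives $\mathbb EI_X^2=o(N)$. The same holds for $I_Y$. □

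*Proof of Theorem 1(b).* Let $z=(b,e)$, where $b$ is uniform on $[0,1]$ and $e$ is an independent fair bit. Put $\ell_X(z)=1+b$ and $\ell_Y(z)=1+b+2e$. For distinct points define $d_X(z,z')=\ell_X(z)+\ell_X(z')$, and define $d_Y$ likewise. These are metrics, and ties have probability zero.

With probability tending to one, at least $k$ points have $e=0$. On that event, all but at most $2k$ anchors have the same overlap, namely the fraction of zero bits among the $k$ points with smallest $b$. This gives the binomial limit.

For monotonicity, list the points other than the anchor by increasing $b$. Their bits are i.i.d. Appending an entry to this list cannot bring any of its first $k$ entries into the $Y$-neighbor set. Hence $S_{N+1}\le S_N$. □

### C.2 Distribution-Free Existence

*Proof of Theorem 2(a).* Taking closures and then differences, we may assume that the order-preserving sets are Borel and disjoint. Consider first the reduced setting of Appendix B.2.

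For almost all $z,z'\in K_i$, the sets $B_X$ and $B_Y$ agree up to a $\mathcal D_i$-null set. Hence $u_0=U_i=V_i$ for $z'$ near $z$. The image of $\mathcal D_i$ under $z'\mapsto U_i$ is Lebesgue measure on $[0,\mathcal D(K_i)]$. By (4), $\nu_{N,z}$ converges vaguely to the image of Lebesgue measure on $[0,\infty)$ under
$$w\mapsto\big(w,\ (1/p_i-1)w,\ (1/q_i-1)w\big).$$

Almost every $z\in K_i$ is a limit of points $z''\in K_i$ with $x''\ne x$. If $K_i$ also contained $z'=(x,y')$ with $y'\ne y$, then $(z,z',z'')$ would be reversed for such a $z''$ close to $z$. So $z$ is the only point of $K_i$ with first coordinate $x$, and $p_i=p$. Similarly $q_i=q$. Lemma 1(b) now gives (1).

For general $\mathcal D$, take increasing finite unions $E_n$ of compact pieces with $\mathcal D(E_n)\to1$. For $z\in E_n$, conditioning on $E_n$ replaces $p$ by $p/\mathcal D(E_n\mid x)$, which tends to $p$ almost surely. The same holds for $q$. The integral in (1) is bounded and continuous in $(p,q)\in(0,1]^2$. Lemma 1(a) completes the proof. □

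*Proof of Theorem 2(b).*

**Step 1: Reversed triples in every open set.** Write $Z=\varphi(P)$, with $P$ Polish and $\varphi=(x,y)$ continuous. Let $O$ be the union of all open subsets of $P$ whose images are countable unions of order-preserving sets. By second countability, $\varphi(O)$ is itself such a union. Thus $K=P\setminus O$ is closed and nonempty.

Let $T\subseteq P$ be an open set that meets $K$. If $\varphi(T\cap K)$ were order-preserving, the inclusion $\varphi(T)\subseteq\varphi(T\cap K)\cup\varphi(O)$ would give $T\subseteq O$, a contradiction. So every nonempty relatively open subset of $K$ contains a reversed triple. In particular, neither view is constant on such a subset.

**Step 2: Strict tuples are dense.** Replace $K$ by a nonempty relatively open subset that minimizes the sum of the dimensions of the affine spans of its two images. This set is again Polish. All its nonempty open subsets have the same two spans.

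Suppose $|x_1-x_2|=|x_1-x_3|$ throughout a product $T_1\times T_2\times T_3$ of nonempty open sets. Choose points of $T_2$ and $T_3$ with $x_2\ne x_3$. Then $x(T_1)$, and hence its affine span, lies in the bisector of $x_2$ and $x_3$. That span contains $x_2$, a contradiction.

The same argument applies to $y$. Each tie, and each coincidence of two points in a view, therefore defines a closed nowhere dense set. Strict tuples are dense.

**Step 3: Large order-preserving patterns.** In any nonempty open set, choose a sequence $z_i\to z_0$ with $x_i\ne x_0$ and $y_i\ne y_0$. This is possible because the level sets of both views are nowhere dense. Put $r_i=|x_i-x_0|$.

By compactness of the unit sphere, we can pass to a subsequence on which $r_{i+1}\le r_i/10$ and the unit vectors $(x_i-x_0)/r_i$ have pairwise inner products at least $1/2$. Pass to a further subsequence with the same properties in the second view. Then
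$$0.9\,r_ir_l\le r_i^2-|x_i-x_l|^2\le2r_ir_l\quad(l>i),$$
$$0.9\,r_l\le|x_i-x_l|\le1.1\,r_l\quad(l<i).$$
Among the first $b$ points, anchor $i$ therefore ranks the others in the strict order
$$i+1,\ \dots,\ b,\ i-1,\ \dots,\ 1.$$
The order in the second view is the same. So every nonempty open set contains strict order-preserving patterns of every size.

**Step 4: Alternation.** Apply Lemma 2 and push the resulting distribution forward by $\varphi$. At even stages, use the patterns of Step 3 with $b_j=j^3$. By (5), $\limsup S_N=1$.

At odd stages, use strict reversed triples $(z,z',z'')$ and inspect at intensity $2k$. With probability $1/3$, the anchor lies in the child belonging to $z$. The numbers of other points in the three children tend to independent $\mathrm{Poisson}(2k/3)$ variables $P_0,P_1,P_2$.

If $P_0+P_1\ge k$ and $P_0+P_2\ge k$, all shared neighbors lie in the anchor's own child. Therefore
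$$1-\liminf S_N\ \ge\ \tfrac13\,\mathbb E\big[(1-P_0/k)_+\,;\ P_0+P_1\ge k,\ P_0+P_2\ge k\big].$$
The right side is positive for every $k$. It tends to $1/9$ as $k\to\infty$, by the law of large numbers. Its infimum over $k$ is thus positive. □

### C.3 Rigidity

*Proof of Corollary 1.* Suppose existence is distribution-free. By Theorem 2, countably many closed order-preserving sets cover the graph of $f$. By Baire's theorem, every ball in $\Omega$ contains a ball $B$ over which the graph is order-preserving. Rescale so that $B=B(0,10)$.

**Step 1: Output distances depend only on input distances.** Suppose $|x-x'|=|x-x''|>0$ in $B$. Moving $x'$ slightly toward $x$ and using continuity gives $|f(x)-f(x')|\le|f(x)-f(x'')|$. By symmetry, equality holds.

For $x\in B(0,1)$ and $0<r\le2$, let $\phi_x(r)$ be the common output distance from $x$ to the points at distance $r$. Since $d\ge2$, two points $x,x'\in B(0,1)$ with $|x-x'|\le2r$ have a point $x''\in B$ at distance $r$ from both. Thus
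$$\phi_x(r)=|f(x)-f(x'')|=|f(x')-f(x'')|=\phi_{x'}(r).$$
So $\phi_x(r)$ is constant in $x$ on $B(0,1)$.

**Step 2: The map is affine on a ball.** Choose a ball $B'\subseteq B(0,1)$ that minimizes the dimension of the affine span $H$ of $f(B')$. Every nonempty open subset of $B'$ has an image spanning $H$. Move the origin to the center of $B'$.

Let $g$ be a rigid motion that moves the origin only slightly. By Step 1, the correspondence $f(x)\mapsto f(gx)$, for $x\in B'\cap g^{-1}B'$, preserves distances. It extends uniquely to an isometry $T_g$ of $H$. Uniqueness gives $T_{gh}=T_gT_h$ for such motions. Evaluating on a fixed affine basis shows that $T_g$ is continuous in $g$.

Let $O_v$ be the linear part of $T_g$ when $g$ is translation by a small vector $v$. These orthogonal maps commute, depend continuously on $v$, and satisfy $O_{v+v'}=O_vO_{v'}$. They are therefore simultaneously diagonalizable over $\mathbb C$, with eigenvalues $e^{\mathrm i\langle\omega_l,v\rangle}$ for finitely many vectors $\omega_l$.

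For each rotation $R$, the maps $O_{Rv}$ and $O_v$ are conjugate. So each $e^{\mathrm i\langle\omega_l,v\rangle}$ takes finitely many values as $v$ ranges over a small sphere. Since $d\ge2$, this forces $\omega_l=0$. Hence $O_v=I$, and $f(x+v)-f(x)$ does not depend on $x$ near the origin. By continuity, $f$ is affine there. By Step 1, it is a scaled isometry there.

**Step 3: The two special cases.** Necessity in (a) follows by analytic continuation. Necessity in (b) follows by applying the above inside each piece. Conversely, the graph of a scaled isometry is order-preserving, and in (b) the closures of the full-dimensional pieces cover $\Omega$. Theorem 2(a) gives sufficiency. □

### C.4 Oscillation under Linear Maps

#### C.4.1 The Construction

*Proof of Theorem 3(a).* Since $L>1$, we have $d\ge2$. For bounded $d$, the claim follows from Corollary 1 and Theorem 2, after decreasing $c$. Assume that $d$ is large, and put $Q=A^\top A$.

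**A star with two hubs.** Choose a vector $e$ that is not an eigenvector of $Q$. Then there is a vector $w$ with
$$\langle w,e\rangle>0>\langle w,Qe\rangle.$$

Let $a$ be a median eigenvalue of $Q$. Pair the eigenvector of the $i$th smallest eigenvalue with that of the $i$th largest. In each resulting plane, choose a unit vector $v$ with $\langle v,Qv\rangle=a$. These vectors span a space of dimension $\lfloor d/2\rfloor$ on which $A$ is a scaled isometry. Its intersection with $e^\perp\cap(Qe)^\perp$ has dimension $n\ge d/2-3$.

This intersection contains $\tau=\lfloor e^{n/16}\rfloor$ unit vectors $v_1,\dots,v_\tau$ at pairwise distances greater than $1$. Indeed, two independent normalized sign vectors have inner product at least $1/2$ with probability at most $e^{-n/8}$, and a union bound applies.

For small $\delta>0$, take *leaves* $v_i+\delta w$ and two *hubs* $\pm\delta e$. In both views, each leaf is closer to both hubs than to any other leaf. By the choice of $w$, every leaf prefers $+\delta e$ in the first view and $-\delta e$ in the second.

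Put $h=\lceil\sqrt\tau\rceil$. For stage $j$, replace each leaf by a tight group of $j$ points and each hub by a tight group of $jh$ points, so that the whole pattern is strict. A translated and scaled copy fits in any open set.

**Its score.** Apply Lemma 2 with $K=\mathbb R^d$. Strict tuples are dense because $A$ is injective. Use the star at odd stages, and inspect at intensity
$$\lambda=k\tau^{-1/4}(\tau+2h).$$
In the limit, a leaf group receives a Poisson number of other points with mean $k\tau^{-1/4}$. A hub group receives a Poisson number with mean at least $k\tau^{1/4}$. By Chebyshev's inequality, the latter is below $k$ with probability at most $4\tau^{-1/4}$.

If both hub groups hold at least $k$ points, a leaf anchor can share only neighbors from its own group. The anchor lies in a hub group with probability at most $2h/\tau$. The expected overlap is therefore asymptotically at most
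$$\tau^{-1/4}+8\tau^{-1/4}+2h/\tau\le13\tau^{-1/4}\le e^{-cd}. \tag{6}$$

At even stages, use $j^3$ strict collinear points. These are order-preserving, so (5) gives $\limsup S_N=1$. □

#### C.4.2 The Lower Bound

Rescale $A$ so that $|v|\le|Av|\le L|v|$. Below, $\|v\|$ stands for either of the norms $|v|$ and $|Av|$.

**Lemma 3** (A Common Partition)**.** *Let $P\subset\mathbb R^d$ be a set of $n\ge1$ sites. Its complement has a Borel partition into at most $nH$ classes, where $H=(CL^4)^d$, with the following property. Any two points of a class can be labeled $x,x'$ so that, in both norms,*
$$\|x-x'\|<\min_{p\in P}\|x-p\|.$$

*Proof.* Distances and diameters are Euclidean unless written with $\|\cdot\|$. Put $\delta=1/(4L)$ and $\rho=\rho(x)=\operatorname{dist}(x,P)$. Let $\Gamma(x)$ be the set of sites within distance $3L\rho$ of $x$.

**Case 1: $\operatorname{diam}\Gamma(x)\le\delta\rho$.** The distance from $\Gamma(x)$ to the remaining sites exceeds its diameter. Two subsets of $P$ with this property are nested or disjoint, so there are at most $2n$ of them. Fix a representative $o$ in each. Partition the unit sphere into at most $(CL)^d$ sets of diameter at most $\delta$. Classify $x$ by $\Gamma(x)$ and by the set containing the direction of $x-o$.

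Take $x=o+rv$ and $x'=o+r'v'$ in one class, with $v,v'$ unit vectors and $r'\le r$. Then
$$\|x-x'\|\le(r-r')\|v\|+r'L\delta\le\|x-o\|-\tfrac34r'.$$
Since $\operatorname{diam}\Gamma\le\delta\rho(x')\le\delta r'$, every $p\in\Gamma$ satisfies $\|x-p\|\ge\|x-o\|-r'/4$. Every other site satisfies $\|x-p\|>3L\rho(x)>\|x-o\|$. The required inequality follows.

**Case 2: $\operatorname{diam}\Gamma(x)>\delta\rho$.** Order the sites as $p_1,p_2,\dots$, always choosing next a site farthest from those already chosen. Let $t_i$ be the distance from $p_i$ to its predecessors, with $t_1=\infty$.

The sites with $t_i\ge\delta\rho/3$ form an initial segment, and every site is within $\delta\rho/3$ of this segment. The segment therefore contains two distinct sites within $4L\rho$ of $x$. The later of the two, say $p_i$, satisfies
$$\frac{\rho}{12L}\le t_i\le8L\rho,\qquad |x-p_i|\le48L^2t_i.$$
For each $i\ge2$, partition the closed ball of radius $48L^2t_i$ about $p_i$ into at most $(CL^4)^d$ sets of diameter less than $t_i/(8L^2)$. Classify $x$ by the least $i$ satisfying the display and by the set containing $x$. Two points of a class satisfy $\|x-x'\|<t_i/(8L)\le\rho(x)$, as required. □

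*Proof of Theorem 3(b).* Draw $n$ sites and two further points independently from the input distribution. By Cauchy–Schwarz, the two points fall in the same class with probability at least $1/(nH)$. By symmetry, a prescribed labeling works with probability at least $1/(2nH)$. On that event no site lies in $B_X\cup B_Y$, so
$$\mathbb E(1-W)^n\ge\frac1{2nH}.$$
Put $t=8H$. Since $W\ge U$ and $U$ is uniform,
$$\mathbb E\big[(1-W)^n;\,W>t/n\big]\le\int_0^\infty e^{-n\max(s,\,t/n)}\,ds=\frac{(t+1)e^{-t}}n\le\frac1{4nH}.$$
Hence $\mathbb P(W\le t/n)\ge1/(4nH)$.

Choose $n=\lceil2t(N-1)/k\rceil\le3t(N-1)/k$. When $W\le t/n$, Markov's inequality gives $g_N(u)\ge1/2$. By (3),
$$S_N\ge\frac{N-1}{k}\cdot\frac1{8nH}\ge\frac1{192H^2}\ge(CL)^{-8d}.\qquad\square$$

### C.5 Analytic versus Smooth Networks

*Proof of Theorem 4(a).* After removing a relatively closed null set, the derivatives of $f$, $g$ and $(f,g)$ have locally constant rank. By the constant rank theorem, $\mathcal D$ is a countable sum of measures, each absolutely continuous on a submanifold $\mathcal M_i$. We can choose each $\mathcal M_i$ so that both coordinate projections have constant rank on it, and are embeddings whenever that rank is $\dim\mathcal M_i$.

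Remove from $\mathcal M_i$ all the manifolds of smaller dimension and all earlier ones of equal dimension. The remaining sets are disjoint and carry $\mathcal D$. On each, $\mathcal D$ is absolutely continuous with respect to surface measure, because the summands of higher dimension give it no mass. Pass to the reduced setting of Appendix B.2. Fix a typical $z\in K_i$ and put $\ell=\dim\mathcal M_i$, which is positive by Assumption 1.

**Case 1: Both projections have rank $\ell$.** Take a chart centered at $z$, in which the projections have derivatives $J_X$ and $J_Y$ at the origin. We may assume that the origin is a Lebesgue point of the density of $\mathcal D_i$, with value $\rho>0$.

Write $z'$ in the chart as $(N\rho)^{-1/\ell}\eta$. The density of $N\mathcal D_i$ in the variable $\eta$ tends to $1$ locally in $L^1$. Put
$$E_X=\{\zeta:|J_X\zeta|<|J_X\eta|\},\qquad E_Y=\{\zeta:|J_Y\zeta|<|J_Y\eta|\}.$$
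By (4),
$$Nu_0\to\operatorname{vol}(E_X\cap E_Y),\qquad NU\to\frac{\operatorname{vol}E_X}{p_i},\qquad NV\to\frac{\operatorname{vol}E_Y}{q_i}.$$
Since the projections are embeddings, a bound on $NW$ confines $\eta$ to a bounded set. Thus $\nu_{N,z}$ converges vaguely.

**Case 2: A projection, say the first, has rank less than $\ell$.** By Fubini's theorem in constant-rank coordinates, the conditional law of $y$ given $x$ under $\mathcal D_i$ has no atoms.

Fix $t$ and a ball $T\ni y$ with rational center and radius. The condition $U\le t/N$ confines $x'$ to a shrinking ball about $x$ of mass $t/N$. For large $N$, the condition $W\le t/N$ also forces $z'\in K_i$ and $y'\in T$. Besicovitch differentiation gives
$$\limsup_N\nu_{N,z}\{|\beta|_1\le t\}\le t\,\mathcal D\big(K_i\cap(\mathbb R^d\times T)\mid x\big).$$
The right side tends to zero as $T$ shrinks to $y$. So $\nu_{N,z}\to0$.

Lemma 1(b) now gives existence. □

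*Proof of Theorem 4(b).* Start with $[0,1]$. At stage $j$, cut each interval into $b_j=n_j^2$ equal parts and keep the closed middle fraction $1-4^{-j}$ of each. The limiting set $K$ has Lebesgue measure at least $2/3$. Let $\xi$ be uniform on $K$.

Index the children of an interval, from left to right, by $an_j+b$ with $0\le a,b<n_j$. Let $\sigma_j$ be the identity for even $j$, and the swap $an_j+b\mapsto bn_j+a$ for odd $j$. Choose a smooth, compactly supported $g_j$ equal to $\sigma_j(i)/b_j$ on every level-$j$ child with index $i$. Put $g=\sum_j\varepsilon_jg_j$, where the positive coefficients decrease fast enough that
$$\varepsilon_j\|g_j\|_{C^j}\le2^{-j},\qquad\sum_{l>j}\varepsilon_l<\frac{\varepsilon_j}{3b_j}.$$
Then $g$ is $C^\infty$ and injective on $K$. Both marginals are atomless on the line, so the pair is tie-free. In the second view, each point is closer to all points of its own level-$j$ interval than to any point of another.

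Take $N=jM_j$, and let $I$ be the anchor's interval at level $j-1$. Conditional on $I$, rescale the first view to $[0,1]$, and translate the second and divide it by $\varepsilon_j$. As $n_j\to\infty$, the rescaled pair converges in law to $(T,T)$ for even $j$ and to $(T,T')$ for odd $j$, where $T,T'$ are independent uniform variables.

This convergence is uniform over all later choices, and both limit laws are tie-free. We can therefore choose $n_j$ so that the comparisons among the sample points in $I$, including comparisons with the endpoints of $I$ in the first view, have a joint law within $1/j$ of the limit in total variation.

In the limit model for even $j$, the overlap is $1$ whenever $k$ other points of $I$ are closer to the anchor than both endpoints. The probability of this event tends to one as $j\to\infty$.

For odd $j$, suppose $I$ contains $r\ge k$ other points. All neighbors in the second view then lie in $I$, so the overlap is at most the overlap computed within $I$. In the limit model, that overlap has mean $k/r$. Since $r\to\infty$ in probability, $S_N\to0$ along the odd stages. □

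### C.6 Every Ranking Recurs

*Proof of Corollary 2.* Let $e_1,\dots,e_d$ be the standard basis. Write $Q_i=A_i^\top A_i=I+\kappa e_ie_i^\top$, where $\kappa=2\varepsilon+\varepsilon^2$. For $J\subseteq\{1,\dots,m\}$, form the star of Appendix C.4.1 using
$$e=e_{m+1}+\sum_{i\in J}e_i,\qquad w=\big(|J|+\tfrac\kappa2\big)e_{m+1}-\sum_{i\in J}e_i,$$
and a fixed family $v_1,\dots,v_\tau$ in the span of $e_{m+2},\dots,e_d$. That span has dimension at least $d/2-1$, so $\tau$ is exponential in $d$. Choose the groups of points inside the subspace on which the coordinates in $\{1,\dots,m\}\setminus J$ vanish.

For $i\in J$, we have $\langle w,e\rangle=\kappa/2$ and $\langle w,Q_ie\rangle=-\kappa/2$. So (6) applies to the pair $(x,A_ix)$. For $i\notin J$, the map $A_i$ is an isometry on the pattern. By (5), the expected overlap at the same intensity is then asymptotically at least $1-4\tau^{-1/4}$.

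Let $s^{(j)}$ be a sequence whose every tail is dense in $[0,1]^m$. Apply Lemma 2 with the views $x,A_1x,\dots,A_mx$. In the $l$th of the $M_j$ cells at stage $j$, use the star with
$$J=\{i:s_i^{(j)}<l/M_j\}.$$
All these stars have the same size and are inspected at the same $N$. The fraction of cells with $i\notin J$ is within $1/M_j$ of $s^{(j)}_i$. Thus, at that sample size,
$$\max_i|S_N^{(i)}-s_i^{(j)}|\le13\tau^{-1/4}+o(1),$$
which proves the first claim.

For a given ranking, let $s$ be the corresponding permutation of $(1/m,2/m,\dots,1)$. For large $d$, we have $2e^{-cd}<1/m$. The expected scores therefore follow that ranking with a fixed positive margin along a subsequence. By Theorem 1(a), the empirical scores follow it with probability tending to one. □
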